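# Exact convergence rates of mirror descent, mirror prox and EM at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent, mirror prox and the EM algorithm converge geometrically to nondegenerate limits at which their surrogate function is smooth. This paper determines their exact rate at boundary limits, where the surrogate is singular. Consider any strongly convex mirror map on a convex body that is definable in an o-minimal structure. For almost every linear perturbation of a smooth convex objective and almost every initialization, the distance to a boundary minimizer is $n^{-\min(\mu,\kappa)+o(1)}$ and the optimality gap is $n^{-\min(2\mu,\kappa)+o(1)}$. The exponent $\kappa$ is set by the mirror map. The exponent $\mu$ compares the curvatures of the objective and of the boundary, and depends on neither the mirror map nor the step-size. Consequently, generic geometric convergence is achievable in this class exactly on polytopes. The same exponent governs EM in linear mixed models, where it can be arbitrarily small at a nondegenerate global maximum of the likelihood.

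## 1 Introduction

The local speed of the EM algorithm is governed by the fraction of missing information [Dempster et al., 1977]. Douc and Le Corff [2023] placed this fact in a framework that also contains mirror descent and mirror prox. When a surrogate is minimized repeatedly, the geometric rate is controlled by a Rayleigh quotient of two of its second derivatives. Their analysis allows constraints, but it needs the surrogate to be smooth at the limit. This fails in the standard use of a mirror map, whose gradient blows up on the boundary of the feasible set, where constrained solutions lie. It also fails for EM when an estimated covariance matrix is singular.

For boundary limits, the classical guarantee is an $O(1/n)$ bound on the optimality gap [Bauschke et al., 2017], with an extra logarithm for logarithmic barriers [De Marchi et al., 2026]. Azizian et al. [2022] bound the last iterate through a growth exponent of the Bregman divergence. Under linear constraints they obtain faster rates in the sharp directions, which are geometric for the entropy. Su et al. [2026] exhibit a game with one qubit per player whose strictly complementary equilibrium is approached by optimistic matrix multiplicative weights only at rate $\Theta(1/n)$. The slowness of EM in mixed models is well documented [Meng and van Dyk, 1998], and polynomial rates are known in models with singular Fisher information [Dwivedi et al., 2018]. To our knowledge, no general formula was known for the exact rate on a curved feasible set, even for the von Neumann entropy.

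The contributions are as follows.

- We identify the exponent $\mu$ that replaces the fraction of missing information at the boundary (Theorem 1). We deduce the exact exponent of mirror descent and mirror prox for every tame strongly convex mirror map (Theorem 2).
- We obtain the exact rate of EM at a singular covariance estimate (Theorem 3). Four scalar observations suffice to produce the rate $n^{-\mu}$ for any prescribed $\mu\in(0,1)$.
- On every tame convex body we construct one mirror map that attains the best possible exponent for all generic problems. Generic geometric convergence is possible if and only if the body is a polytope (Theorem 4).

Section 2 describes the algorithms and Section 3 states the main results. Sections 4 and 5 examine the assumptions and treat the examples. Section 6 proves Theorem 1, Section 7 concerns the choice of mirror map, and Section 8 is a discussion. The remaining proofs are in Appendices A and B.

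**Notation.** The Euclidean norm is $|\cdot|$, and $\pi_{\mathsf T}$ is the orthogonal projection onto a subspace $\mathsf T$. Symmetric matrices carry the Frobenius inner product. Positive constants $c,C$ may change from line to line. An object is *tame* if it is definable in an o-minimal expansion of the real field [van den Dries, 1998]. This covers everything defined by finitely many polynomials, exponentials, logarithms and inequalities.

## 2 General framework

Let $\mathsf D\subset\mathbb R^q$ be a nonempty open convex set with closure $\mathsf C$. A *mirror map* is a differentiable, strictly convex function $\Phi:\mathsf D\to\mathbb R$ such that $|\nabla\Phi|\to\infty$ at every boundary point. Its Bregman divergence is denoted by $D_\Phi$. Given a vector field $V$ and a step-size $\eta>0$, consider

$$\nabla\Phi(\theta_{n+1})=\nabla\Phi(\theta_n)-\eta V(\zeta_n).\tag{1}$$

In the *one-step scheme*, $\zeta_n=\theta_n$. In the *two-step scheme*, $\nabla\Phi(\zeta_n)=\nabla\Phi(\theta_n)-\eta V(\theta_n)$. We assume that these equations are solvable in $\mathsf D$, which is automatic if $\mathsf D$ is bounded [Rockafellar, 1970, §26]. We write $\theta_{n+1}=\mathcal M(\theta_n)$.

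**Example 1 (EM algorithm).** Observe $Y_i=Z_ib_i+e_i$ for $1\le i\le k$, where $b_i\sim\mathcal N(0,\theta)$ and $e_i\sim\mathcal N(0,R_i)$ are independent. The matrices $Z_i$ and $R_i\succ0$ are known, and $\mathsf D$ is the cone of positive definite $d\times d$ matrices. With $\Sigma_i=Z_i\theta Z_i^\top+R_i$, maximum likelihood minimizes

$$f(\theta)=\frac1k\sum_{i=1}^k\left(\log\det\Sigma_i+Y_i^\top\Sigma_i^{-1}Y_i\right).$$

The EM update is

$$\mathcal M(\theta)=\frac1k\sum_i\mathbb E_\theta[b_ib_i^\top\mid Y_i]=\theta-\theta\nabla f(\theta)\theta.$$

Inverting this identity gives the one-step scheme with $\eta=1$, $\Phi=-\log\det$ and

$$V(\theta)=\nabla f(\theta)\,\big(I-\theta\nabla f(\theta)\big)^{-1}.\tag{2}$$

Kunstner et al. [2021] give a different mirror representation of EM, in the natural parameters.

**Example 2 (Mirror descent and mirror prox).** For $V=\nabla f$, the one-step scheme is mirror descent and the two-step scheme is mirror prox [Nemirovski, 2004].

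**Example 3 (Matrix exponentiated gradient).** In Example 2, let $\mathsf C$ be the set of positive semidefinite $d\times d$ matrices of trace one, viewed in its affine hull. Take $\Phi(\theta)=\operatorname{tr}(\theta\log\theta)$ [Tsuda et al., 2005]. This mirror map is tame and $1$-strongly convex.

## 3 Asymptotic convergence rate

Let $\theta_\star\in\partial\mathsf D$. Suppose that $V$ extends to a $C^2$ map near $\theta_\star$ and that $w:=-V(\theta_\star)\neq0$. Let $\mathbb R^q=\mathsf T\oplus\mathsf N$ be an orthogonal decomposition with $w\in\mathsf N$. Let $m:\mathsf T\to\mathsf N$ be $C^3$ near $0$, with $m(0)=0$ and $Dm(0)=0$. The manifold

$$\mathsf S=\{\theta_\star+u+m(u)\}$$

will describe the active constraints. Let $K(u,\omega)$ be the Hessian at $u$ of $-\langle\omega,m\rangle$, and define on $\mathsf T$

$$K=K(0,w),\qquad H=\pi_{\mathsf T}DV(\theta_\star)|_{\mathsf T},\qquad W=H+K,\qquad \mathsf F=\ker K.$$

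Thus $K$ is the curvature of $\mathsf S$ weighted by $w$, and $\mathsf F$ consists of the flat directions.

The *coordinates at time $t$* of a point $\theta\in\mathsf D$ are

$$u=\pi_{\mathsf T}(\theta-\theta_\star),\qquad \omega=t^{-1}\pi_{\mathsf N}\nabla\Phi(\theta).$$

They determine $\theta$ because $\nabla\Phi$ is strictly monotone. We may therefore write

$$\theta=\theta_\star+u+X_t(u,\omega),\qquad \nabla\Phi(\theta)=P_t(u,\omega)+t\omega,$$

with $X_t\in\mathsf N$ and $P_t\in\mathsf T$. Both maps depend only on $(u,t\omega)$.

**(H1)** For large $t$, the maps $X_t,P_t$ are defined on a fixed neighborhood of $(0,w)$. There are $\alpha\ge1$, $\delta\in(0,1]$ and a $C^2$ map $p$ such that, in the $C^2$ norm on that neighborhood,

$$X_t=m(u)+O(t^{-\alpha}),\qquad P_t=-t\,Dm(u)^\top\omega+p(u)+O\big(\min(t^{1-\alpha},t^{-\delta})\big).$$

**(H2)** The rank of $K(u,\omega)$ is constant near $(0,w)$, and $\Phi$ is $\gamma$-strongly convex near $\theta_\star$ for some $\gamma>0$.

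The differential of $t\langle\omega,X_t\rangle-\Phi(\theta_\star+u+X_t)$ is $t\langle X_t,d\omega\rangle-\langle P_t,du\rangle$. Symmetry of second derivatives and strong monotonicity of $\nabla\Phi$ give

$$\partial_\omega P_t=-t(\partial_uX_t)^\top,\qquad \partial_uP_t=(\partial_uP_t)^\top\succeq\gamma I.\tag{3}$$

Hence $K\succeq0$, and $A:=\pi_{\mathsf F}Dp(0)|_{\mathsf F}$ is symmetric with $A\succeq\gamma I$.

**(H3)** The operator $H$ is symmetric and $W\succ0$.

**(H4)** The eigenvalues of $\eta A^{-1}\pi_{\mathsf F}H|_{\mathsf F}$ are less than $2$ for the one-step scheme, and less than $1$ for the two-step scheme.

Define, with $\inf\emptyset=\infty$,

$$\mu=\inf_{u\in\mathsf T\setminus\mathsf F}\frac{\langle Wu,u\rangle}{\langle Ku,u\rangle}=1+\inf_{u\in\mathsf T\setminus\mathsf F}\frac{\langle Hu,u\rangle}{\langle Ku,u\rangle}\in(0,\infty].\tag{4}$$

Let $\Omega$ be the set of initial points for which $\theta_n$ and $\zeta_n$ converge to $\theta_\star$.

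**Theorem 1.** *Assume (H1)–(H4).*

1. *The set $\Omega$ has nonempty interior. For every $\theta_0\in\Omega$ and $\nu<\min(\mu,\alpha)$, we have $\theta_n-\theta_\star=O(n^{-\nu})$.*
2. *If $\mu<\alpha$, then for every $\theta_0\in\Omega$ the limit $\xi=\lim n^\mu(\theta_n-\theta_\star)$ exists, lies in $\mathsf T$ and satisfies $W\xi=\mu K\xi$.*
3. *If $\mu<\alpha$ and preimages of Lebesgue null sets under $\mathcal M$ are null, then $\xi\ne0$ for almost every $\theta_0\in\Omega$.*

*Proof.* See Section 6.

For a tame mirror map and a generic convex problem, none of these assumptions has to be checked. Let $\mathsf D$ be bounded, let $\Pi$ be the Euclidean projection onto $\mathsf C$, and set

$$\Pi_t(y)=\operatorname*{argmin}_{\theta\in\mathsf D}\left\{\tfrac12|\theta-y|^2+t^{-1}\Phi(\theta)\right\}.$$

By Proposition 1 below, for almost every $y\notin\mathsf C$, the map $\Pi$ sends a neighborhood of $y$ onto a manifold $\mathsf S$, and the limit

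$$\kappa(y)=\lim_{t\to\infty}\frac{-\log\operatorname{dist}(\Pi_t(y),\mathsf S)}{\log t}\in[0,\infty]\tag{5}$$

exists. This manifold defines $\mathsf T$, $m$ and $K$, with $\theta_\star=\Pi(y)$ and $w=y-\theta_\star$.

**Theorem 2.** *Let $\mathsf D$ be bounded and let $\Phi$ be a tame, $\gamma$-strongly convex mirror map. Let $f_0$ be convex and $C^3$ near $\mathsf C$, with $\beta$-Lipschitz gradient, $\beta>0$. For almost every $v\in\mathbb R^q$, the function $f=f_0-\langle v,\cdot\rangle$ has a unique minimizer $\theta_\star$ on $\mathsf C$, and the following holds if $\theta_\star\in\partial\mathsf D$.*

*The exponents $\mu\ge1$ and $\kappa$ are well defined at $y=\theta_\star-\nabla f(\theta_\star)$. For every $\eta\in(0,\gamma/(2\beta)]$ and almost every $\theta_0$, mirror descent and mirror prox satisfy*

$$\lim_{n\to\infty}\frac{\log|\theta_n-\theta_\star|}{\log n}=-\min(\mu,\kappa),\qquad \lim_{n\to\infty}\frac{\log\big(f(\theta_n)-f(\theta_\star)\big)}{\log n}=-\min(2\mu,\kappa).$$

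*If $\mu<\kappa$, then moreover $n^\mu(\theta_n-\theta_\star)$ has a nonzero limit.*

*Proof.* See Appendix A.2.

For instance, let $\mathsf C$ be the unit ball in dimension $q\ge2$ and let $f(\theta)=|\theta-z|^2/2$ with $|z|>1$. Then $\mu=|z|/(|z|-1)$. The mirror map $-(1-|\theta|^2)^s$, $0<s<1$, has $\kappa=1/(1-s)$, and $-\log(1-|\theta|^2)$ has $\kappa=1$.

## 4 Comments on H1 and H2

The results of this section are proved in Appendix A.1. When $\alpha>1$, the second expansion in (H1) follows from the first.

**Lemma 1.** *Suppose that $X_t,P_t$ are defined and $C^3$ on a fixed neighborhood of $(0,w)$, and that $X_t=m+O(t^{-\alpha})$ in $C^3$ with $\alpha>1$. Then (H1) holds.*

**Proposition 1.** *Let $\mathsf D$ be bounded and $\Phi$ tame. For almost every $y\notin\mathsf C$, the manifold $\mathsf S$ exists and is $C^4$, the limit (5) exists, and the following statements hold.*

1. *We have $w\in\mathsf N$, and $K(u,\omega)$ has constant rank near $(0,w)$. If $u\in\mathsf T$ is small, $x\in\mathsf N$ and $\theta_\star+u+x\in\mathsf C$, then*
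$$\langle w,x-m(u)\rangle\le-c\,|x-m(u)|.\tag{6}$$
2. *For large $t$, the maps $X_t,P_t$ are defined and $C^3$ on a fixed neighborhood of $(0,w)$, where $P_t/t\to-Dm(u)^\top\omega$ in $C^1$.*
3. *For each rational $\alpha$ there is a neighborhood of $(0,w)$ on which $X_t=m+O(t^{-\alpha})$ in $C^3$ if $\alpha<\kappa$, and $|X_t-m|\ge t^{-\alpha}$ for large $t$ if $\alpha>\kappa$.*

The generic existence of an active manifold is known [Bolte et al., 2011; Drusvyatskiy et al., 2016], and we follow the latter paper in combining the projection with Sard's theorem. What is needed here in addition is the behavior of an arbitrary tame mirror map near that manifold.

In the matrix examples, genericity can be replaced by strict complementarity. Let $\theta_\star$ be a local minimizer of $f$ on $\mathsf C$ of rank $r$, with $0<r<d$. Put $G=\nabla f(\theta_\star)$ in Example 1, and $G=\nabla f(\theta_\star)-\lambda_{\min}(\nabla f(\theta_\star))I$ in Example 3. Then $G\succeq0$ and $G\theta_\star=0$. Let $\mathsf S$ consist of the nearby matrices of $\mathsf C$ of rank $r$.

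**Proposition 2.** *Suppose that $\operatorname{rank}G=d-r$. Then (H1) and (H2) hold, with $\alpha=1$ in Example 1 and with every $\alpha>1$ in Example 3. Moreover,*

$$\langle KU,U\rangle=2\operatorname{tr}(GU\theta_\star^+U),\tag{7}$$

*where $\theta_\star^+$ is the pseudoinverse. In particular, $K\ne0$.*

The form (7) is the usual curvature term of semidefinite programming [Shapiro, 1997].

## 5 Comments on H3 and H4

In all our examples, $w=-\nabla f(\theta_\star)$ and $H$ is the Hessian of $f$ restricted to $\mathsf T$. Taylor's formula at $\theta=\theta_\star+u+x$ then gives

$$f(\theta)-f(\theta_\star)=\tfrac12\langle Wu,u\rangle-\langle w,x-m(u)\rangle+o\big(|u|^2+|x-m(u)|\big).\tag{8}$$

So (H3) is the standard second-order sufficient condition. Assumption (H4) is the domination condition of Douc and Le Corff [2023], imposed only on the flat directions.

**Example 3 (cont.).** Let $f$ be convex and $C^3$ near $\mathsf C$, with $\beta$-Lipschitz gradient, and let $\eta\le1/(2\beta)$. Suppose that its minimizer is unique and satisfies (H3) and the hypotheses of Proposition 2. Theorem 1, Lemma B.2 and (8) show that, for almost every $\theta_0$,

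$$n^\mu(\theta_n-\theta_\star)\to\xi\ne0,\qquad n^{2\mu}\big(f(\theta_n)-f(\theta_\star)\big)\to\tfrac12\langle W\xi,\xi\rangle,$$

with $\mu<\infty$.

For example, take $f(\theta)=|\theta-Y|^2/2$, where $Y$ has eigenvalues $y_1\ge\dots\ge y_d$. Define $\tau$ by $\sum_i(y_i-\tau)_+=1$, and suppose that $y_r>\tau>y_{r+1}$. Then (7) gives $\mu=(y_r-y_d)/(\tau-y_d)$.

**Example 1 (cont.).** For EM, assumption (H4) is automatic.

**Theorem 3.** *In Example 1, let $\theta_\star$ be a local minimizer of rank $r$, $0<r<d$, with $\operatorname{rank}G=d-r$ and $W\succ0$. Then $\Omega$ has nonempty interior, and the following holds for almost every $\theta_0\in\Omega$.*

*If $\mu\ge1$, then $|\theta_n-\theta_\star|=n^{-1+o(1)}$ and $f(\theta_n)-f(\theta_\star)\sim(d-r)/n$.*

*If $\mu<1$, then $n^\mu(\theta_n-\theta_\star)\to\xi\ne0$ and*

$$f(\theta_n)-f(\theta_\star)\sim\frac{d-r}{n}+\frac{\langle W\xi,\xi\rangle}{2n^{2\mu}}.$$

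*Every $\mu\in(0,1)$ occurs, with $d=2$ and four scalar observations, at a point $\theta_\star$ that is the unique global maximizer of the likelihood.*

*Proof.* See Appendix A.3.

## 6 Proof of Theorem 1

We separate a slow variable, which moves with steps of order $1/n$, from a fast variable, which contracts geometrically. The resulting recursions are treated in the manner of Chung [1954] and Benzaid and Lutz [1987], followed by an invariant cone argument.

**Step 1: linear algebra.** Put $\|u\|^2=\langle Wu,u\rangle$ on $\mathsf T$. Let $\mathsf E$ be the $W$-orthogonal complement of $\mathsf F$, and let $\pi$ be the $W$-orthogonal projection onto $\mathsf E$.

The operator $W^{-1}K$ is $W$-self-adjoint, with kernel $\mathsf F$ and range $\mathsf E$. Let $L$ be the inverse of its restriction to $\mathsf E$. If $\mathsf E\ne\{0\}$, the smallest eigenvalue of $L$ is $\mu$. The map $\ell=L\pi W^{-1}$ satisfies

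$$\ell K=\pi,\qquad \ell H=(L-I)\pi.\tag{9}$$

Put $\Gamma=A^{-1}\pi_{\mathsf F}$ and $B=\eta\Gamma H$. Since $\Gamma K=0$, we have $B=\eta\Gamma W$. Thus $B$ is $W$-self-adjoint, vanishes on $\mathsf E$, and has positive eigenvalues on $\mathsf F$.

Let $M=I-B$ for the one-step scheme and $M=I-B+B^2$ for the two-step scheme. By (H4), there is $\rho<1$ such that $\|Mb\|\le\rho\|b\|$ for all $b\in\mathsf F$.

**Step 2: expansion of one iteration.** For a small vector variable $z$, put $\varepsilon=|z|+|\omega-w|+t^{-\delta}$. For $C^1$ maps $g_t(z,\omega)$ and a linear map $\Lambda$, write $g_t\simeq\Lambda z$ if the error $e=g_t-\Lambda z$ satisfies, for small $\varepsilon$,

$$|e|\le C(\varepsilon|z|+t^{-\alpha}),\qquad|\partial_ze|\le C\varepsilon,\qquad|\partial_\omega e|\le C(|z|+t^{-\alpha}).\tag{10}$$

Since $t^{-\alpha}\le\varepsilon$, such relations can be added and composed in the variable $z$. They can also be multiplied by matrices that are bounded in $C^1$ and constant up to $O(\varepsilon)$. By (H1),

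$$\theta-\theta_\star\simeq u,\qquad V(\theta)+w\simeq DV(\theta_\star)u,\qquad t^{-1}\big(P_t-p(0)\big)\simeq Ku.\tag{11}$$

Write $\partial_uP_t=tK(u,\omega)+Q$. Here $Q$ is bounded in $C^1$ and $Q=Dp(0)+O(\varepsilon)$. By (H2), there is a $C^1$ orthonormal frame whose first vectors span $\ker K(u,\omega)$. In this frame,

$$\partial_uP_t=\begin{pmatrix}I&0\\0&tI\end{pmatrix}\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}/t&K_{22}+Q_{22}/t\end{pmatrix}.$$

The last factor is bounded in $C^1$. It lies within $O(\varepsilon)$ of an invertible block upper triangular matrix whose first diagonal block is $A$. Hence $\Gamma_t:=(\partial_uP_t)^{-1}$ is bounded in $C^1$, and $\Gamma_t=\Gamma+O(\varepsilon)$.

Now fix $t$ and move the gradient along $\nabla\Phi(\theta)+\lambda(\eta w+g)$, where $0\le\lambda\le1$ and $g$ is small. The second coordinate becomes $\omega_\lambda=\omega+\lambda(\eta w+\pi_{\mathsf N}g)/t$. The first must satisfy $P_t(u_\lambda,\omega_\lambda)=P_t(u,\omega)+\lambda\pi_{\mathsf T}g$, that is,

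$$\frac{du_\lambda}{d\lambda}=\Gamma_t\left[\pi_{\mathsf T}g-t^{-1}\partial_\omega P_t\,(\eta w+\pi_{\mathsf N}g)\right],$$

with coefficients evaluated at $(u_\lambda,\omega_\lambda)$.

By (H1), $-t^{-1}\partial_\omega P_t=Dm^\top+O(t^{-\alpha})$ in $C^1$. In the variable $z=(u_\lambda,g)$, the bracket is therefore $\simeq\pi_{\mathsf T}g-\eta Ku_\lambda$. As $\Gamma K=0$, the right-hand side is $\simeq\Gamma\pi_{\mathsf T}g$, uniformly in $\lambda$.

Apply Gronwall's inequality to this equation and to its variational equations. The solution exists on $[0,1]$, its derivative in $(u,g)$ is bounded, and

$$|u_\lambda|+|\partial_\omega u_\lambda|\le C(|u|+|g|+t^{-\alpha}).$$

Inserting these bounds in the integral equation gives

$$u_\lambda\big|_{\lambda=1}\simeq u+\Gamma\pi_{\mathsf T}g.\tag{12}$$

Use (12) with $g=-\eta(V(\theta)+w)$. For the one-step scheme, the next first coordinate is $u'\simeq(I-B)u$. For the two-step scheme, the same computation and (H1) give $\zeta-\theta_\star\simeq(I-B)u$. A second use of (12), with $g=-\eta(V(\zeta)+w)$, then gives $u'\simeq u-B(I-B)u$. Since $\pi B=0$, in both cases (9) yields

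$$u'\simeq Mu,\qquad \ell\pi_{\mathsf T}V(\zeta)\simeq(L-I)\pi u.\tag{13}$$

**Step 3: slow and fast variables.** At iteration $n$, take $t=\eta n$ and define

$$a=t^{-1}\ell\big(P_t-p(0)\big)\in\mathsf E,\qquad b=(I-\pi)u\in\mathsf F.$$

By (9) and (11), $a\simeq\pi u$. Let primes denote values at iteration $n+1$. Equation (1) gives the exact identities

$$(n+1)(a'-a)=-a-\ell\pi_{\mathsf T}V(\zeta),\qquad(n+1)(\omega'-\omega)=-\omega-\pi_{\mathsf N}V(\zeta).$$

Together with (13), they show that

$$\begin{aligned}u&=a+b+e_0,& a'&=a-\frac{La+e_1}{n+1},\\ b'&=Mb+e_2,&\omega'&=\omega-\frac{\omega-w+\Lambda u+e_3}{n+1},\end{aligned}\tag{14}$$

where $\Lambda$ is a fixed linear map and each $e_i\simeq0$.

**Step 4: proof of the first assertion.** Fix $0<\nu<\nu'<\min(\mu,\alpha)$ and put

$$r_n=\max(\|a_n\|,\|b_n\|,n^{-\nu'}).$$

When $\varepsilon_n$ is small, (10) and (14) give $|u_n|\le Cr_n$ and $|e_i|\le C(\varepsilon_n+n^{\nu'-\alpha})r_n$. Bounding each of the three terms of $r_{n+1}$, we obtain

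$$r_{n+1}\le\Big(1-\frac{\nu}{n+1}\Big)r_n\tag{15}$$

whenever $n$ is large and $\varepsilon_n$ is small.

If $\theta_0\in\Omega$, summing (1) shows that $\omega_n\to w$, so $\varepsilon_n\to0$. Then (15) and (11) give $\theta_n-\theta_\star=O(n^{-\nu})$.

Next, choose $\tau$ small, then $\tau'$ much smaller, then $n_0$ large. By (13)–(15), the conditions

$$|u_n|\le\tau,\qquad|\omega_n-w|\le\tau,\qquad r_n\le\tau'$$

propagate for $n\ge n_0$. At time $n_0$ they hold on a neighborhood of the point with coordinates $(0,w)$. Since the iteration is autonomous, this neighborhood is contained in $\Omega$.

**Step 5: proof of the second assertion.** By Step 4 and summation of (1), $\varepsilon_n=O(n^{-c})$ for some $c>0$. Taking $\nu$ close to $\mu$, we get $e_i=O(n^{-\mu-\sigma})$ for some $\sigma\in(0,1)$. Decrease $\sigma$ so that every eigenvalue of $L$ other than $\mu$ exceeds $\mu+\sigma$.

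Since $\rho<1$, we have $b_n=O(n^{-\mu-\sigma})$. A coordinate of $a_n$ associated with an eigenvalue $\lambda$ of $L$ satisfies

$$x_{n+1}=\Big(1-\frac\lambda{n+1}\Big)x_n+O(n^{-1-\mu-\sigma}).$$

If $\lambda>\mu$, then $x_n=O(n^{-\mu-\sigma})$. If $\lambda=\mu$, then $n^\mu x_n$ converges, with error $O(n^{-\sigma})$. Therefore

$$\theta_n-\theta_\star=n^{-\mu}\xi+O(n^{-\mu-\sigma}),\qquad L\xi=\mu\xi.\tag{16}$$

The last identity is equivalent to $W\xi=\mu K\xi$.

**Step 6: proof of the third assertion.** By Step 5, the initial points with $\xi=0$ are covered by the sets

$$\mathsf Z_j=\left\{\theta_0\in\Omega:\ |u_n|\le n^{-\mu-1/j}\text{ and }|\omega_n-w|\le n^{-1/j}\text{ for all }n\ge j\right\},\quad j\ge1.$$

Fix $j$ and two orbits starting in $\mathsf Z_j$, and denote differences between them by $\Delta$. Split $a=a^1+a^2$, where $a^1$ is the spectral component of $a$ for the eigenvalue $\mu$. Put

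$$s_n=\max\big(\|\Delta a_n^2\|,\ \|\Delta b_n\|,\ n^{-\mu}|\Delta\omega_n|\big),\qquad d_n=\max(\|\Delta a_n^1\|,s_n).$$

The bounds defining $\mathsf Z_j$ hold on the segment between the two coordinate pairs. Since $\alpha>\mu$, the derivative bounds in (10) give

$$|\Delta e_i|\le o(1)\big(|\Delta u_n|+n^{-\mu}|\Delta\omega_n|\big),$$

uniformly over pairs of orbits. By (14), $|\Delta u_n|\le Cd_n$, and hence $|\Delta e_i|\le o(1)d_n$.

Let $\mu'>\mu$ be the minimum of $\mu+1$ and the eigenvalues of $L$ other than $\mu$. Then (14) gives

$$\|\Delta a^1_{n+1}\|\ge\Big(1-\frac\mu{n+1}\Big)\|\Delta a_n^1\|-\frac{o(1)}{n+1}d_n,\qquad s_{n+1}\le\Big(1-\frac{\mu'-o(1)}{n+1}\Big)d_n.$$

Consequently there is $n_1=n_1(j)$ such that the inequality $\|\Delta a_n^1\|>s_n$, if true at time $n_1$, remains true forever. In that case $\|\Delta a_n^1\|\ge n^{-\mu-o(1)}$. This is impossible, because $a_n=O(n^{-\mu-1/j}+n^{-\alpha})$ on both orbits.

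Thus $\|\Delta a^1_{n_1}\|\le s_{n_1}$ for every pair. In the variables $(a^1,a^2,b,\omega)$, the set $\mathcal M^{n_1}(\mathsf Z_j)$ is therefore a Lipschitz graph of positive codimension, which is null. On this set, $\theta$ is a Lipschitz function of those variables, because $|\Delta u_{n_1}|\le Cd_{n_1}$. Hence $\mathcal M^{n_1}(\mathsf Z_j)$ is null, and so is $\mathsf Z_j$. ∎

## 7 Convex constrained optimization

By Theorem 2, no tame strongly convex mirror map generically improves on the exponents $\mu$ and $2\mu$. They can always be attained.

**Theorem 4.** *Let $\mathsf C$ be a tame compact convex set with nonempty interior, and let $f_0$ and $\eta$ be as in Theorem 2.*

1. *There is a tame strongly convex mirror map, depending only on $\mathsf C$, for which $\kappa=\infty$ almost everywhere.*
2. *If $\mathsf C$ is not a polytope, there is a nonempty open set of vectors $v$ on which, almost everywhere, $\theta_\star\in\partial\mathsf D$ and $\mu<\infty$. For every tame strongly convex mirror map, geometric convergence therefore fails for almost every such $v$ and almost every $\theta_0$.*
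3. *If $\mathsf C=\{l_1\ge0,\dots,l_k\ge0\}$ is a polytope, with $l_i$ affine and nonconstant, then $\Phi=\sum_il_i\log l_i$ gives geometric convergence for almost every $v$ and every $\theta_0$.*

The third assertion is close to known results for linear constraints [Azizian et al., 2022]. It is included to complete the equivalence.

*Proof.* (1) Translate $\mathsf C$ so that it contains the ball of radius $2r$ about $0$, with $r<1/e$. Let $\widehat{\mathsf C}\subset\mathbb R^{q+1}$ be the convex hull of $\mathsf C\times\{0\}$ and the closed ball of radius $r$ about $0$. The function

$$\psi(\theta)=\max\{s:(\theta,s)\in\widehat{\mathsf C}\}$$

is tame and concave, and $0<\psi\le r=\psi(0)$ on $\mathsf D$.

For $\theta\in\mathsf D$, the point $(\theta,\psi(\theta))$ is a convex combination giving some weight $\lambda>0$ to the ball. It thus lies on a ball of radius $\lambda r$ contained in $\widehat{\mathsf C}$, so $\psi$ is differentiable at $\theta$. The same representation gives $\psi(\theta)\le\lambda r\le\operatorname{dist}(\theta,\partial\mathsf D)$. By concavity,

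$$|\nabla\psi|\le1,\qquad|\theta|\,|\nabla\psi(\theta)|\ge r-\psi(\theta).$$

Since $s\log s$ is convex and decreasing on $(0,r]$, the function $\Phi=\psi\log\psi+|\cdot|^2/2$ is a strongly convex mirror map. It is tame, because adding the logarithm preserves o-minimality [Speissegger, 1999]. It extends to $\mathsf C$ with modulus of continuity $Cs\log(1/s)$.

Write $\Pi_t(y)=\theta_\star+u+x$ and $s=|x-m(u)|$. Compare $\Pi_t(y)$ with the competitor $\theta_\star+u+m(u)$. By (6), for large $t$ we get $cs\le Ct^{-1}s\log(1/s)$. Hence $s$ is exponentially small in $t$, and $\kappa=\infty$.

(2) The support function $\sigma$ of $\mathsf C$ is tame. It is therefore $C^3$ on a dense open set with finitely many components. If $\nabla^2\sigma$ vanished on that set, $\nabla\sigma$ would take finitely many values there, and $\mathsf C$ would be their convex hull. So $\nabla^2\sigma(w)\ne0$ on some open set of vectors $w\ne0$.

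On this set, consider the maps

$$y=w+\nabla\sigma(w),\qquad v=w+\nabla f_0(\nabla\sigma(w)).$$

Both are local diffeomorphisms, since a product of two positive semidefinite matrices has nonnegative eigenvalues. The minimizer associated with $v$ is $\nabla\sigma(w)=\Pi(y)$. The matrix $D\Pi(y)=\nabla^2\sigma\,(I+\nabla^2\sigma)^{-1}$ has an eigenvalue in $(0,1)$. By (17) below, $D\Pi(y)=(I+K)^{-1}\pi_{\mathsf T}$ almost everywhere. Thus $K\ne0$ and $\mu<\infty$.

(3) For generic $v$, the manifold $\mathsf S$ is an open part of a face, possibly of $\mathsf C$ itself, and $m=0$. Near $\theta_\star$, the growth estimate (18) below gives

$$D_\Phi(\theta_\star,\theta)=\sum_{i:\,l_i(\theta_\star)=0}l_i(\theta)+O(|\theta-\theta_\star|^2)\le C\big(f(\theta)-f(\theta_\star)\big).$$

Letting $\bar\theta\to\theta_\star$ in Lemma B.2, we obtain $(1+\eta/C)D_\Phi(\theta_\star,\theta_{n+1})\le D_\Phi(\theta_\star,\theta_n)$ for large $n$. ∎

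## 8 Discussion

### 8.1 Why the step-size disappears

At a boundary solution the gradient does not vanish, so the dual iterate grows like $\eta nw$. By (H1), the metric induced on the active manifold then grows like $\eta nK$. In the curved directions, the effective step is $\eta(\eta nK)^{-1}$, which involves neither $\eta$ nor $\Phi$. The fraction of missing information tends to one in these directions, and (4) gives its correction of order $1/n$.

### 8.2 Scope

The exceptional set of initial points cannot be removed. In the quadratic case of Example 3, a starting point diagonal in an eigenbasis of $Y$ reduces the algorithm to its version on the simplex, which converges geometrically.

The results are asymptotic and concern constant step-sizes. We do not know whether a mirror map that is not tame can beat the exponent $\mu$ on a set of problems of positive measure. Theorem 3 assumes that the fixed effects and the residual covariances are known.

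## A Proofs

### A.1 Comments on H1 and H2

*Proof of Lemma 1.* Put $\widetilde P_t=P_t+tDm^\top\omega$. The first identity in (3) gives $\partial_\omega\widetilde P_t=O(t^{1-\alpha})$ in $C^2$. Since $\widetilde P_t$ depends only on $(u,t\omega)$,

$$\partial_t\widetilde P_t=t^{-1}(\partial_\omega\widetilde P_t)\,\omega=O(t^{-\alpha})\quad\text{in }C^2.$$

So $\widetilde P_t$ converges in $C^2$ at rate $t^{1-\alpha}$. The limit does not depend on $\omega$, because $\partial_\omega\widetilde P_t\to0$. ∎

*Proof of Proposition 1.* The projection $\Pi$ is tame. Outside a closed null set, it is $C^4$ and the ranks of $D\Pi$ and $I-D\Pi$ are locally constant. Near such a point $y\notin\mathsf C$, the rank theorem provides the manifold $\mathsf S$, which is the graph of a tame $C^4$ map $m$.

For $y'$ near $y$, define

$$J(y')=\big(\pi_{\mathsf T}(\Pi y'-\theta_\star),\ \pi_{\mathsf N}(y'-\Pi y')\big)=(u,\omega).$$

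The vector $y'-\Pi y'$ is normal to $\mathsf C$ at $\Pi y'$, and hence orthogonal to $\mathsf S$ there. It therefore equals $\omega-Dm(u)^\top\omega$. In particular $w\in\mathsf N$, and

$$y'=\theta_\star+u+m(u)+\omega-Dm(u)^\top\omega.\tag{17}$$

Thus $J$ has a differentiable left inverse and is a local diffeomorphism. In these coordinates, the rank of $I-D\Pi$ is $\dim\mathsf N+\operatorname{rank}K(u,\omega)$, so the latter rank is constant. Normality also gives $\langle\omega,x-m(u)\rangle\le0$ for every $\omega$ in a ball about $w$, which is (6).

Next, $\Pi_t\to\Pi$ pointwise, because $\Phi$ is finite and bounded below on $\mathsf D$. Cover the points considered above by countably many small balls. For the $i$-th ball, let $h_i$ be the defining map $\theta_\star+u+x\mapsto x-m(u)$ attached to its center, extended by zero outside its domain.

Apply Lemma B.1 to $\Pi_t$ and to all the families $t^\alpha h_i\circ\Pi_t$ with $\alpha$ rational. For almost every $y$, we find that $\Pi_t\to\Pi$ in $C^3$ near $y$. Moreover, each of these families is either bounded in $C^3$ near $y$ or tends uniformly to infinity there. Since $|h_i|\asymp\operatorname{dist}(\cdot,\mathsf S)$, the limit (5) exists. The first alternative holds for $\alpha<\kappa$ and the second for $\alpha>\kappa$.

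By Hadamard's lemma, two $C^4$ submersions defining $\mathsf S$ differ locally by an invertible $C^3$ matrix factor. The same alternatives thus hold for the defining map $h$ attached to $y$ itself.

Finally, define $J_t$ like $J$, with $\Pi_t$ in place of $\Pi$. Since $\nabla\Phi(\Pi_ty')=t(y'-\Pi_ty')$, the pair $J_t(y')$ gives the coordinates of $\Pi_ty'$ at time $t$. As $J_t\to J$ in $C^3$, the inverses $J_t^{-1}$ exist on a fixed neighborhood of $(0,w)$ and converge in $C^3$. The last two assertions follow from

$$X_t-m=h\circ\Pi_t\circ J_t^{-1},\qquad P_t/t=\pi_{\mathsf T}(I-\Pi_t)\circ J_t^{-1}.\qquad∎$$

*Proof of Proposition 2.* Choose a basis in which $\theta_\star=\operatorname{diag}(\Lambda,0)$ and $G=\operatorname{diag}(0,G_2)$, with $\Lambda,G_2\succ0$.

In Example 1, (2) gives $w=-G$. The space $\mathsf N$ is the lower right block, $m(u)=u_{21}(\Lambda+u_{11})^{-1}u_{12}$, and

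$$\Phi(\theta_\star+u+x)=-\log\det(\Lambda+u_{11})-\log\det(x-m(u)).$$

Hence $X_t=m(u)-(t\omega)^{-1}$ and $P_t=-tDm^\top\omega+p(u)$ exactly, where $p=-\nabla\log\det(\Lambda+u_{11})$.

In Example 3, put $\epsilon=1/t$ and parametrize

$$\theta\propto O\operatorname{diag}(e^a,e^{B/\epsilon})O^\top,\qquad O=\exp\begin{pmatrix}0&-S^\top\\S&0\end{pmatrix}.$$

Here $a$ is symmetric with trace zero, $S$ is small, and $B$ is symmetric and close to $-G_2$. Modulo multiples of $I$,

$$\epsilon\nabla\Phi(\theta)=O\operatorname{diag}(\epsilon a,B)O^\top.$$

Extend $e^{B/\epsilon}$ by zero for $\epsilon\le0$. Both expressions are then $C^\infty$ across $\epsilon=0$. At $\epsilon=0$, the pair $(a,S)$ parametrizes $\mathsf S$ and $B$ parametrizes its normal space, so $(a,S,B)\mapsto(u,\omega)$ is a local diffeomorphism. By the implicit function theorem, $X_t-m$ and $P_t/t$ are smooth functions of $(u,\omega,\epsilon)$. The first vanishes for $\epsilon\le0$. It is therefore $O(t^{-\alpha})$ in $C^3$ for every $\alpha$, and Lemma 1 applies.

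In both examples, $K(u,\omega)$ is the Hessian of $-\langle\omega-Dm(u)^\top\omega,\cdot\rangle$ on $\mathsf S$ at its critical point $\theta=\theta_\star+u+m(u)$. Take an orthonormal basis adapted to the range of $\theta$. The normal vector is then $\operatorname{diag}(0,B)$ with $B\prec0$, modulo $I$ in Example 3, and $\mathsf S$ has equation $\theta_{22}=\theta_{21}\theta_{11}^{-1}\theta_{12}$. The Hessian is $U\mapsto-2\operatorname{tr}(BU_{21}\theta_{11}^{-1}U_{12})$. Its rank is $r(d-r)$, and at $(0,w)$ it equals (7). ∎

### A.2 Proof of Theorem 2

*Generic perturbations.* The map $\chi(y)=\nabla f_0(\Pi y)+y-\Pi y$ is locally Lipschitz. The minimizers of $f$ are the points $\Pi y$ with $\chi(y)=v$. Discard the images under $\chi$ of $\partial\mathsf D$ and of the exceptional set of Proposition 1. Discard also the critical values of $\chi$ on the open set where it is $C^1$. By Sard's theorem, only a null set of vectors $v$ has been removed.

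Let $\chi(y)=v$ with $y\notin\mathsf C$. In the coordinates (17), $D\chi(y)$ is block triangular with diagonal blocks $W$ and $I$. So $W$ is invertible. Convexity gives $H\succeq0$, and $\langle w,m\rangle\le0$ gives $K\succeq0$. Hence $W\succ0$ and $\mu\ge1$. By (6) and (8), near $\theta_\star$ in $\mathsf C$,

$$f(\theta)-f(\theta_\star)\asymp|u|^2+|x-m(u)|.\tag{18}$$

If $y\in\mathsf D$, the same estimate holds with $\mathsf T=\mathbb R^q$. In either case the minimizer is unique.

Assume from now on that $y\notin\mathsf C$. By Lemma B.2, $\Omega=\mathsf D$, so $(u_n,\omega_n)\to(0,w)$. Writing $x_n=\pi_{\mathsf N}(\theta_n-\theta_\star)$, Proposition 1 gives

$$|x_n-m(u_n)|=n^{-\kappa+o(1)}.\tag{19}$$

For $\kappa=\infty$, this means decay faster than every power. We also have $|\theta_n-\theta_\star|\asymp|u_n|+|x_n-m(u_n)|$. By (18) and (19), it suffices to prove two facts:

- $u_n=O(n^{-\nu})$ for every $\nu<\min(\mu,\kappa)$;
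- if $\mu<\kappa$, then $n^\mu u_n$ has a nonzero limit for almost every $\theta_0$.

*The case $\kappa>1$.* Proposition 1 and Lemma 1 give (H1) and (H2) for every rational $\alpha\in(1,\kappa)$. We have checked (H3), and (H4) follows from $\eta\beta/\gamma\le1/2$. Both facts follow from Theorem 1 and Lemma B.2.

*The case $\kappa\le1$.* Here $\mu\ge\kappa$. We must show that $u_n=O(n^{-\alpha})$ for each rational $\alpha\in(0,\kappa)$.

Regard $X$ and $P$ as functions of $(u,s)$, where $s=t\omega$. Put $\tau=n^{-1-\alpha}$ and $F_s(u)=f(\theta_\star+u+X(u,s))$. For $s=\eta nw+o(n)$ and $u$ in a small ball, Proposition 1 gives

$$\nabla F_s(0)=O(n^{-\alpha}),\qquad|\partial_sX|+|\partial_s\partial_uX|+|\partial_s\nabla F_s|=O(\tau).$$

Moreover, $\nabla^2F_s(u)\to W$ as $u\to0$ and $n\to\infty$. So $F_s$ has a minimizer $u^*(s)=O(n^{-\alpha})$ on that ball.

Let $E(u,s)=F_s(u)-F_s(u^*(s))$, which is comparable to $|u-u^*(s)|^2$. Since $|\partial_sE|\le C\tau|u-u^*(s)|$, the function $\sqrt E$ is $O(\tau)$-Lipschitz in $s$. Set

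$$E_n=E(u_n,s_n),\quad g=\nabla F_{s_n}(u_n),\quad\Delta=u_{n+1}-u_n,\quad\Delta'=\pi_{\mathsf T}(\zeta_n-\theta_n).$$

Then $\langle g,W^{-1}g\rangle=(2+o(1))E_n$. Lemma B.2 gives

$$|\Delta-\Delta'|\le|\theta_{n+1}-\theta_n|\le(1+o(1))|\Delta|+O(\tau).$$

Project (1) onto $\mathsf T$ and use $\partial_sP=-(\partial_uX)^\top$. This yields

$$S\Delta=-g-H\Delta'+o(|\Delta|)+O(\tau),\qquad S=\frac1\eta\int_0^1\partial_uP(u_n+\lambda\Delta,s_{n+1})\,d\lambda.\tag{20}$$

The matrix $S$ is symmetric, $S\succeq2\beta I$, and $S/n\to K$. Put $Q=\langle(S-\beta I)\Delta,\Delta\rangle$, so that $Q\ge\beta|\Delta|^2$. Since $0\preceq H\preceq\beta I$, we have

$$\tfrac12\langle H\Delta,\Delta\rangle-\langle H\Delta',\Delta\rangle\le\tfrac\beta2|\Delta-\Delta'|^2.$$

Also, $\langle K\Delta,\Delta\rangle=n^{-1}\langle S\Delta,\Delta\rangle+o(|\Delta|^2)$. Taylor's formula and (20) therefore give

$$F_{s_n}(u_{n+1})-F_{s_n}(u_n)=\langle g,\Delta\rangle+\tfrac12\langle W\Delta,\Delta\rangle+o(|\Delta|^2)\le-(1-o(1))Q+O(\tau^2).$$

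On the other hand, $g=-(S-\beta I)\Delta+O(|\Delta|+\tau)$. As $K\preceq W$, we have $0\prec S-\beta I\preceq(1+o(1))nW$. Hence

$$\sqrt{2E_n}\le(1+o(1))\sqrt{nQ}+O(\tau),$$

and so $Q\ge(2-o(1))E_n/n-O(\tau^2)$. Combining these estimates and then replacing $s_n$ by $s_{n+1}$, we obtain

$$\sqrt{E_{n+1}}\le\Big(1-\frac{1-o(1)}n\Big)\sqrt{E_n}+O(n^{-1-\alpha}).$$

Since $\alpha<1$, it follows that $\sqrt{E_n}=O(n^{-\alpha})$, and thus $u_n=O(n^{-\alpha})$. ∎

### A.3 Proof of Theorem 3

By (2),

$$V-\nabla f=\nabla f\,\theta\,\nabla f\,(I-\theta\nabla f)^{-1}.$$

Since $G\theta_\star=0$, this difference vanishes at $\theta_\star$, and its derivative there is $U\mapsto GUG$, which vanishes on $\mathsf T$. Hence $H$ is the Hessian of $f$ on $\mathsf T$, and (H3) holds. Proposition 2 gives (H1) and (H2) with $\alpha=1$.

To check (H4), rescale the random effects so that $\theta_\star=\operatorname{diag}(I,0)$. Then $\mathsf F$ is the upper left block and $A=I$. Let $B_i$ be the upper left block of $Z_i^\top\Sigma_i^{-1}Z_i$, and let $c_i$ be the upper block of $Z_i^\top\Sigma_i^{-1}Y_i$. We have $0\preceq B_i\preceq I$, and $G_{11}=0$ means that $\sum_ic_ic_i^\top=\sum_iB_i$. For $U\in\mathsf F$,

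$$\begin{aligned}\langle HU,U\rangle&=\frac1k\sum_i\left[2c_i^\top UB_iUc_i-\operatorname{tr}(B_iUB_iU)\right]\\&\le\frac1k\sum_i\left[2\operatorname{tr}(B_iU^2)-\operatorname{tr}(B_iUB_iU)\right]\\&=|U|^2-\frac1k\sum_i\operatorname{tr}\big[((I-B_i)U)^2\big]\le|U|^2.\end{aligned}$$

This proves (H4).

The map $\mathcal M$ is analytic, and its differential tends to the identity as $\theta\to0$. Its Jacobian therefore vanishes only on a null set, so preimages of null sets are null. Finally, by the proof of Proposition 2,

$$n(x_n-m(u_n))=-\omega_n^{-1}\to G_2^{-1}.$$

The stated rates now follow from Theorem 1 and (8).

For the last assertion, let $h>0$ and take $R_i=1$,

$$Z_1=(1,0),\quad Z_2=(1,1),\quad Z_3=(1,-1),\quad Z_4=(0,\sqrt h),\quad(Y_i)=(\sqrt6,0,0,0).$$

With $a=\theta_{11}$, $b=\theta_{22}$ and $c=\theta_{12}$,

$$4f=\log(1+a)+\frac6{1+a}+\log\big((1+a+b)^2-4c^2\big)+\log(1+hb).$$

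Since $c^2\le ab$, the quantity $(1+a+b)^2-4c^2$ is at least $(1+a)^2$ for $a\le1$, and at least $4a$ for $a\ge1$. The resulting lower bound for the first three terms has derivative

$$\frac{3(a-1)}{(1+a)^2}\quad\text{for }a<1,\qquad\frac{(2a-1)(a-1)}{a(1+a)^2}\quad\text{for }a>1.$$

It is thus minimal only at $a=1$. The last term is minimal only at $b=0$, which forces $c=0$. So $\theta_\star=\operatorname{diag}(1,0)$ is the unique global minimizer.

At this point $4G=\operatorname{diag}(0,1+h)$, and for $U\in\mathsf T$,

$$4\langle HU,U\rangle=\tfrac34U_{11}^2-2U_{12}^2,\qquad4\langle KU,U\rangle=2(1+h)U_{12}^2.$$

Hence $W\succ0$ and $\mu=h/(1+h)$, which takes every value in $(0,1)$. ∎

## B Technical results

**Lemma B.1.** *Let $\mathsf Y\subset\mathbb R^q$ be open, and let $(t,y)\mapsto g_t(y)$ be a tame vector-valued map on $(1,\infty)\times\mathsf Y$. Almost every $y\in\mathsf Y$ has a neighborhood on which either $g_t$ is $C^3$ for large $t$ and converges in $C^3$, or $|g_t|\to\infty$ uniformly.*

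*Proof.* We use three facts from [van den Dries, 1998]. A tame function is $C^3$ outside a tame set of smaller dimension. The frontier $\overline{\mathsf Z}\setminus\mathsf Z$ of a nonempty tame set has smaller dimension than $\mathsf Z$. A tame set of dimension at most $q$ has finite fibers over all points of $\mathbb R^q$ outside a tame set of dimension less than $q$.

It suffices to treat scalar $g$. Use the variable $\epsilon=1/t$. The set where $g$ is not $C^3$ has dimension at most $q$, so almost every point $(0,y)$ lies outside its closure.

Let $\varphi$ be $g$ or one of its partial derivatives in $y$ of order at most three, and put $\widetilde\varphi=\varphi/(1+|\varphi|)$. The frontier of the graph of $\widetilde\varphi$ has dimension at most $q$. For $y$ outside a closed null set, the set of cluster values of $\widetilde\varphi$ at $(0,y)$ is therefore finite. It is also connected, so it is a single point. On the complement of that null set, $\widetilde\varphi$ extends continuously to $\epsilon=0$.

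Remove also the boundaries of the sets $\{\widetilde\varphi(0,\cdot)=\pm1\}$. Near each remaining point, every $\varphi$ either converges uniformly or tends uniformly to $+\infty$ or to $-\infty$. If $\varphi$ converges, the mean value theorem excludes the second alternative for its first derivatives. Induction on the order concludes the proof. ∎

**Lemma B.2.** *Let $\mathsf D$ be bounded and $\Phi$ tame and $\gamma$-strongly convex. Let $f$ be convex with $\beta$-Lipschitz gradient on $\mathsf C$, and let $\eta\le\gamma/(2\beta)$. For mirror descent and mirror prox, $|\theta_{n+1}-\zeta_n|\le|\theta_{n+1}-\theta_n|$, and for all $\bar\theta\in\mathsf D$,*

$$\eta\big(f(\theta_{n+1})-f(\bar\theta)\big)\le D_\Phi(\bar\theta,\theta_n)-D_\Phi(\bar\theta,\theta_{n+1}).$$

*If $f$ has a unique minimizer on $\mathsf C$, then $\theta_n$ and $\zeta_n$ converge to it. Preimages of null sets under $\mathcal M$ are null.*

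*Proof.* The inverse of $\nabla\Phi$ is $1/\gamma$-Lipschitz. For mirror prox this gives $|\theta_{n+1}-\zeta_n|\le|\zeta_n-\theta_n|/2$, and the first inequality follows from the triangle inequality. For mirror descent it is trivial. By convexity and smoothness at $\zeta_n$,

$$f(\theta_{n+1})-f(\bar\theta)\le\langle\nabla f(\zeta_n),\theta_{n+1}-\bar\theta\rangle+\tfrac\beta2|\theta_{n+1}-\theta_n|^2.$$

By (1), the inner product multiplied by $\eta$ equals

$$D_\Phi(\bar\theta,\theta_n)-D_\Phi(\bar\theta,\theta_{n+1})-D_\Phi(\theta_{n+1},\theta_n).$$

Strong convexity now gives the second inequality.

Taking $\bar\theta=\theta_n$ shows that $f(\theta_n)$ is nonincreasing. Summation then gives $f(\theta_n)-f(\bar\theta)\le D_\Phi(\bar\theta,\theta_0)/(\eta n)$. Thus $f(\theta_n)\to\min_{\mathsf C}f$, and convergence follows from compactness and the first inequality.

In the variable $\nabla\Phi(\theta)$, the iteration is the identity plus a map with Lipschitz constant at most $3/4$, so it is bi-Lipschitz. The tame homeomorphism $\nabla\Phi$ and its inverse preserve null sets, since each is $C^1$ outside a tame set of smaller dimension and preserves dimension. This proves the last assertion. ∎
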